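# The Structural Bias of Cross-Entropy Heads Beyond the Population Limit: A Sharp Threshold, the Head Below It, and a Cluster-Wise Fix

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax heads fitted one task at a time make biased comparisons across tasks. For Gaussian features with shared covariance, Khademi Nori and Wang showed that the bias is one offset per task pair, in the limit of infinite sample size $n$ and vanishing weight decay $\lambda$. We remove both limits. The governing quantity is the Bayes error $p_\star$ across the longest edge of the minimum spanning tree of a task's class means. We prove a non-asymptotic version of the offset formula, with error controlled by $np_\star$ and $\lambda/p_\star$. Both conditions are sharp. As the noise level $\sigma$ tends to zero, for almost every configuration of means, the formula holds uniformly over decays up to $\lambda$ if and only if $np_\star\to\infty$ and $\lambda=o(\sigma^4p_\star)$. Below this threshold we identify the head as the solution of an explicit convex program, under a feasibility condition that is automatic when $\lambda\ge1/n$. The bias then consists of one offset per pair of single-linkage clusters, and the transition can be discontinuous. We give a geometry in which de-centering destroys an asymptotically perfect classifier, and one in which every per-task shift and rescaling fails. De-centering each cluster restores the Bayes discriminators.

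## 1 Introduction

A common recipe in class-incremental learning freezes a backbone and fits an $\ell_2$-regularized softmax head to each task separately. Khademi Nori and Wang [2026a] analyze it for Gaussian classes with shared covariance $\Sigma$. Their main theorem (Theorem 3.6 there) says that every weight discriminator between tasks $i$ and $j$ misses its Bayes value by the same vector, $\Sigma^{-1}(\bar\mu^{(j)}-\bar\mu^{(i)})$, where $\bar\mu^{(t)}$ is a task centroid. One shift per task, called de-centering, therefore repairs the head.

That theorem sends $n\to\infty$ and then $\lambda\to0^+$ with the geometry held fixed. It does not say when those limits are reached, or what the head is before they are. The question matters because the same paper measures heads at a small fraction of the predicted scale, and finds that de-centering lowers accuracy on CIFAR-100.

The answer depends on how a task's classes overlap. Let $\Delta$ be the largest squared Mahalanobis length in a minimum spanning tree of their means, and put $p_\star=\Phi(-\sqrt\Delta/2)$. The closed form is reached when $n$ and $1/\lambda$ both exceed $1/p_\star\approx e^{\Delta/8}$, up to factors that we determine. Improving the backbone therefore moves the population limit exponentially far away.

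We make three contributions.

1. **The bias at finite $n$ and $\lambda$.** Theorem 3.1 is a non-asymptotic offset formula that contains the earlier theorem as a limit.
2. **Its exact range of validity.** Theorem 3.4 gives a necessary and sufficient condition, including the polynomial prefactors. When $n$ is exponentially below the threshold, no tuning of $\lambda$ recovers the closed form in a generic geometry.
3. **The bias outside that range.** Theorem 3.5 computes the head below the threshold. There the bias need not be a gauge mismatch at all (Theorem 4.2).

**Relation to work on logistic regression.** The loss of efficiency relative to discriminant analysis is classical [Efron, 1975, Bull and Donner, 1987], and Liu et al. [2021] show that the logistic loss between two distant Gaussians is exponentially flat. Overlap graphs govern the estimation of normalizing constants, where one scalar per class is fitted [Gill et al., 1988]. The finite-sample analysis of that problem by Micaletto [2026] is the nearest precedent for our condition on $np_\star$. Here the weights are fitted too, and the penalty competes with the overlap.

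Loureiro et al. [2021] give exact asymptotics for Gaussian mixtures at fixed noise, with $d$ proportional to $n$. Tsiolis et al. [2026] follow gradient flow on low-noise mixtures up to times of order $1/\sigma$. The bounds of Khademi Nori and Wang [2026b] concern prototype heads. We know of no earlier result giving the threshold or the limiting program.

**Relation to earlier techniques.** Theorem 3.1 follows the usual scheme of bounding the score and the curvature and then localizing by convexity, as in Chardon et al. [2024]. It uses the self-concordance inequality of Bach [2010] and the small-ball method of Koltchinskii and Mendelson [2015]. Theorem 3.5 is a large-deviation relative of the max-margin limit of Rosset et al. [2003], and of the splitting of a fixed dataset into separable and strongly convex parts by Ji and Telgarsky [2019]. Its constraints resemble those of robust support vector machines [Shivaswamy et al., 2006].

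**Paper roadmap.** Section 2 defines the model and the bottleneck. Section 3 states the main results, Section 4 the counterexamples, and Section 5 the correction. The deferred proofs are in Sections A–E.

## 2 Setup

The tasks have disjoint label sets $\mathcal Y^{(t)}$ of size $C\ge2$. Each task is trained separately, so we drop the index $t$ when discussing a single one. We write $x\in\mathbb R^d$ for the feature, $\Phi$ for the standard normal distribution function, and
$$\|w\|_M^2=w^\top Mw,\qquad D_{kl}=\|\mu_k-\mu_l\|_{\Sigma^{-1}}^2,\qquad h_k(x)=\tfrac12\|x-\mu_k\|_{\Sigma^{-1}}^2 .$$

**Assumption 2.1 (Gaussian classes).** Labels are uniform within a task. Class $k$ has law $\mathcal N(\mu_k,\Sigma)$, with $\Sigma\succ0$ and all means distinct.

A head is a family $\theta=(\theta_k)_{k\in\mathcal Y}$. We identify $\theta_k=(w_k,b_k)$ with the function $x\mapsto w_k^\top x+b_k$. The discriminator of a pair is $\theta_{kl}=\theta_k-\theta_l$, and $q^\theta(x)$ is the softmax of the logits. Norms and inner products without a subscript are Euclidean in the coefficients.

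**Definition 2.2 (Trained head).** Let $\hat{\mathbb E}$ be the average over $n$ independent examples of the task, or the expectation if $n=\infty$. For $\lambda>0$,
$$\hat\theta=\hat\theta_\lambda=\arg\min_\theta\ \hat L(\theta)+\tfrac\lambda2\|\theta\|^2,\qquad \hat L(\theta)=-\hat{\mathbb E}\log q_y^\theta(x).$$

Since $\hat L$ is invariant under a common shift of the logits, $\hat\theta$ lies in $V=\{\theta:\sum_k\theta_k=0\}$.

The Bayes head is $\theta_k^\star=(\Sigma^{-1}\mu_k,-\frac12\mu_k^\top\Sigma^{-1}\mu_k)$, so that $\theta^\star_{kl}=h_l-h_k$. Write $\bar\theta_A$ for the average of a head $\theta$ over a set $A$ of classes. The *closed form* of Khademi Nori and Wang [2026a] is $\theta_k^\dagger=\theta_k^\star-\bar\theta^\star_{\mathcal Y}$. For $k\in\mathcal Y^{(i)}$ and $l\in\mathcal Y^{(j)}$ it gives the *offset formula*
$$\theta^\dagger_{kl}-\theta^\star_{kl}=\bar\theta^\star_{\mathcal Y^{(j)}}-\bar\theta^\star_{\mathcal Y^{(i)}}. \tag{1}$$
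The weight part of (1) is their Theorem 3.6, and the threshold part is their equation (31). Conversely, if two heads in $V$ satisfy (1) for all cross-task pairs, averaging over $k$ or $l$ shows that both equal the closed form.

**Definition 2.3 (Bottleneck and clusters).** The *bottleneck* $\Delta$ of a task is the least number for which the pairs with $D_{kl}\le\Delta$ form a connected graph on $\mathcal Y$. Put $p_\star=\Phi(-\sqrt\Delta/2)$ and $D_{\min}=\min_{k\ne l}D_{kl}$. The *$\tau$-clusters* are the connected components of the graph with edges $D_{kl}<8\tau$.

These are the single-linkage clusters of the means, and $\Delta$ is the largest weight in a minimum spanning tree [Gower and Ross, 1969].

**Definition 2.4 (Strong-backbone limit).** Fix the means and $\Sigma$, give the classes covariance $\sigma^2\Sigma$, and let $\sigma\to0$. The sample size $n=n_\sigma\to\infty$ and the decay $\lambda=\lambda_\sigma>0$ may vary with $\sigma$. The symbols $D_{kl},h_k,\Delta,\theta^\star,\theta^\dagger$ keep their values at $\sigma=1$, and
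$$\hat u=\hat u_\lambda=\sigma^2\hat\theta_\lambda,\qquad p_\sigma=\Phi\big(-\sqrt\Delta/(2\sigma)\big).$$

At noise level $\sigma$ the closed form is $\theta^\dagger/\sigma^2$. It thus has vanishing relative error exactly when $\hat u\to\theta^\dagger$. We write "w.h.p." for probability tending to one.

**The geometric view.** Informally, training ignores regions of probability below $1/n$, which hold no data, and below $\lambda$, which the penalty outweighs. With $\tau=\sigma^2\log\min(n,1/\lambda)$, class $k$ is visible as the ellipsoid $\{h_k\le\tau\}$. Two ellipsoids overlap when $D_{kl}<8\tau$, and an overlap pins the discriminator to its Bayes value. Discriminators add along paths, so each cluster is rigid. The penalty then positions the clusters relative to one another.

## 3 The Trained Head and Its Structural Bias

We first bound the distance to the closed form, then show that the resulting conditions are necessary, and finally compute the head when they fail.

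Let $p'$ be the largest value of $\Phi(-\sqrt{D_{kl}}/2)$ among pairs of the task with $D_{kl}>\Delta$, or $0$ if there are none. For $\delta\in(0,\frac12)$ put
$$d_\delta=d+\log\frac C\delta,\qquad R=1+\big(1+\max_k\|\mu_k\|\big)\sqrt{(1+\Delta)\|\Sigma^{-1}\|_{\rm op}},$$
$$\Gamma=1+(1+\Delta)^2\min\Big\{1,\frac{p'}{\delta p_\star}\Big\}.$$
When these are evaluated at covariance $\sigma^2\Sigma$, we have $R\asymp\sigma^{-2}$, and $\Gamma\to1$ for fixed $\delta$.

**Theorem 3.1 (Structural bias at finite sample size and weight decay).** *Under Assumption 2.1 there is a constant $K$, depending only on $C$ and polynomially bounded in it, with the following property. With probability at least $1-\delta$, for every $\lambda>0$ such that*
$$\mathcal E:=K\left(\sqrt{\frac{\Gamma d_\delta}{np_\star}}+\frac{\lambda R^2}{p_\star}\right)\le1,$$
*we have $\|\hat\theta-\theta^\dagger\|\le\mathcal ER$ and $\max_k\|\hat w_k-w_k^\dagger\|_\Sigma\le\mathcal E\sqrt{1+\Delta}$.*

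*Consequently, if $\mathcal E_i,\mathcal E_j\le1$ for two tasks, then with probability at least $1-2\delta$ all $k\in\mathcal Y^{(i)}$ and $l\in\mathcal Y^{(j)}$ satisfy*
$$\big\|\hat w_k-\hat w_l-\Sigma^{-1}(\mu_k-\mu_l)-\Sigma^{-1}(\bar\mu^{(j)}-\bar\mu^{(i)})\big\|_\Sigma\le\mathcal E_i\sqrt{1+\Delta_i}+\mathcal E_j\sqrt{1+\Delta_j}.$$

Letting $n\to\infty$ and $\lambda\to0$, in any order, recovers (1). The exponential cost is set by the bottleneck and not by the most distant pair. For $C$ equally spaced collinear means, the two exponents differ by a factor $(C-1)^2$.

*Remark 3.2 (The rate in $n$).* Theorem G.1 of Khademi Nori and Wang [2026a] controls the finite-sample change in task confusion at rate $n^{-1/4}$ after optimizing $\lambda$, and conjectures that this is tight. With $\lambda\le n^{-1/2}$, Theorem 3.1 gives $n^{-1/2}$, since a pairwise error is smooth in the head wherever $w_k\ne w_l$. At a fixed geometry this also follows from classical likelihood theory. What Theorem 3.1 adds is the dependence on the geometry.

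For necessity we exclude some coincidences.

**Assumption 3.3 (Generic bottleneck).**

- (G1) Exactly one pair $\{k,l\}$ has $D_{kl}=\Delta$. The pairs with $D<\Delta$ then form two components, $A\ni k$ and $A^c\ni l$. Put $G=\sum_{m\in A}\theta_m^\dagger$.
- (G2) $\langle G,\theta^\dagger_{kl}\rangle\ne0$.
- (G3) $G\notin\operatorname{span}\{(\mu_k,1),(\mu_l,1)\}$.

For every $\Sigma$, conditions (G1) and (G2) hold for Lebesgue-almost every choice of means. So does (G3) when $d\ge2$ (Section C.1).

**Theorem 3.4 (Exact range of the closed form).** *Consider the strong-backbone limit.*

*(a) If*
$$np_\sigma\to\infty\qquad\text{and}\qquad\frac{\lambda}{\sigma^4p_\sigma}\to0, \tag{2}$$
*then $\sup_{0<\lambda'\le\lambda}\|\hat u_{\lambda'}-\theta^\dagger\|\to0$ in probability.*

*(b) Under (G1) and (G2), the converse of (a) holds. Moreover, when $np_\sigma\to\infty$, the second condition in (2) is already necessary for $\hat u_\lambda\to\theta^\dagger$ in probability.*

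*(c) Under (G1) and (G3), if $\sigma^2\log n\to\alpha<\Delta/8$, there is $c>0$ such that w.h.p. $\inf_{\lambda>0}\|\hat u_\lambda-\theta^\dagger\|\ge c$.*

In words: the population limit is reached exactly when
$$n\gg\sigma^{-1}e^{\Delta/(8\sigma^2)}\qquad\text{and}\qquad\lambda\ll\sigma^5e^{-\Delta/(8\sigma^2)}.$$
The first condition says that the Bayes rule misranks a diverging number of training examples across the bottleneck. Part (c) allows $\lambda$ to be chosen after seeing the data.

To describe the head elsewhere, suppose that
$$\sigma^2\log n\to\alpha\in[0,\infty],\qquad\sigma^2\log(1/\lambda)\to\beta\in[0,\infty), \tag{3}$$
and put $\tau=\min(\alpha,\beta)$ and $\rho=\sqrt{2\tau}$. Write $k\sim l$ when $k$ and $l$ lie in the same $\tau$-cluster. Let
$$H_\rho(v)=\max_{0\le z\le\rho}\big(vz-\tfrac12z^2\big),\qquad v\ge0,$$
be the Huber function. It equals $v^2/2$ for $v\le\rho$ and $\rho v-\rho^2/2$ otherwise. Consider the convex program
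$$\min_{u\in V}\|u\|^2\quad\text{subject to}\quad
\begin{cases}u_{kl}=\theta^\star_{kl},&k\sim l,\\ u_{kl}(\mu_k)\ge\beta+H_\rho(\|\nabla u_{kl}\|_\Sigma),&k\not\sim l.\end{cases} \tag{4}$$
Call it *strictly feasible* if some feasible point satisfies all its inequalities strictly.

**Theorem 3.5 (The head on both sides of the threshold).** *In the strong-backbone limit, assume (3) and that $8\tau\ne D_{kl}$ for all $k\ne l$ in the task.*

*(a) There is $c>0$ such that w.h.p. $\|\hat\theta_{kl}-\theta^\star_{kl}/\sigma^2\|\le e^{-c/\sigma^2}$ for all $k\sim l$.*

*(b) If (4) is strictly feasible, then $\hat u$ converges in probability to its unique solution $u^\circ$.*

*(c) Strict feasibility holds if $\beta\le\alpha$, or if $8\tau<D_{\min}$, or if $8\tau>\Delta$.*

The equality constraints say that $u_k^\circ=\theta_k^\star+a_{A(k)}$, where $A(k)$ is the cluster of $k$ and $a_A\in\mathbb R^{d+1}$. Across two tasks covered by (b), formula (1) is therefore replaced by
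$$\hat u_{kl}-\theta^\star_{kl}\ \longrightarrow\ a_{A(k)}-a_{A(l)}. \tag{5}$$
In words: there is one offset for each pair of clusters. For $8\tau>\Delta$ the task is a single cluster and $u^\circ=\theta^\dagger$. For $\alpha=0$, which includes sample sizes polynomial in $1/\sigma$, program (4) is the hard-margin support vector machine on the class means, with margin $\beta$. The limit then does not involve $\Sigma$ at all.

**Corollary 3.6 (Collapse of scale and a jump).** *In Theorem 3.5 let $\beta\le\alpha$, and put $c_\beta(D)=\frac12\big(1-\sqrt{1-8\beta/D}\big)$.*

*(i) $u^\circ=\theta^\dagger$ if and only if $\bar\theta_A^\star$ is the same for every cluster $A$ of the task.*

*(ii) If $8\beta<D_{\min}$, then $\|u^\circ\|\le c_\beta(D_{\min})\|\theta^\dagger\|<\frac12\|\theta^\dagger\|$.*

*(iii) Suppose $\Sigma=I$, the means have equal norms, and $D_{kl}=D$ for all pairs. Then $u^\circ=c_\beta(D)\theta^\dagger$ for $8\beta<D$, and $u^\circ=\theta^\dagger$ for $8\beta>D$.*

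In (iii) the scale rises from $0$ to $\frac12$ as $\beta$ increases to the threshold, and then jumps to $1$.

While the visible ellipsoids can be linearly separated, a shared covariance is not needed.

**Proposition 3.7 (Unequal covariances).** *Let class $k$ have covariance $\sigma^2\Sigma_k\succ0$, define $h_k$ using $\Sigma_k$, and assume $n\to\infty$ and (3). Suppose some head $v$ has $v_{kl}>0$ on $\{h_k\le\tau\}$ for all $k\ne l$, as is the case for all small $\tau$. Then $\hat u$ converges in probability to the minimum-norm head satisfying $u_{kl}(\mu_k)\ge\beta+H_\rho(\|\nabla u_{kl}\|_{\Sigma_k})$ for all $k\ne l$.*

## 4 Negative Results

The threshold also affects predictions. In this section the *error* of a head is the misclassification probability of its largest logit, with labels uniform over both tasks. Per-task de-centering adds $\bar\theta^\star_{\mathcal Y^{(t)}}/\sigma^2$ to every logit of task $t$. Both results concern the strong-backbone limit under (3), with $d=2$ and $\Sigma=I$.

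**Theorem 4.1 (De-centering can erase a task).** *Let task 1 have means $\pm e_1$ and task 2 have means $\pm ae_2$, where $a>1$, so that $\Delta_2=4a^2$. Suppose $\beta\le\alpha$, $\beta\ne\frac12$, and*
$$0<\beta<(1-a^{-4})\,\Delta_2/8 .$$
*In probability, the error of the uncorrected head tends to $0$ and that of the de-centered head tends to $\frac12$.*

For large $a$ the failure persists up to an arbitrarily large fraction of the threshold exponent. In this example the head is merely too small, so one might hope that matching scales always helps. The next example rules that out.

**Theorem 4.2 (No per-task correction suffices).** *Let task 1 have means $\pm e_1,\pm5e_2$ and task 2 have means $\pm e_2,\pm5e_1$. Let $\beta=1\le\alpha$. W.h.p., simultaneously for all scalars $s_1,s_2>0$ and all affine functions $g_1,g_2$, the head*
$$s_t\hat\theta_k+g_t,\qquad k\in\mathcal Y^{(t)},$$
*has error at least $\frac18-o(1)$. The Bayes error tends to $0$.*

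## 5 A Cluster-Wise De-Centering Fix

By (5), the natural unit of correction is the cluster.

**Definition 5.1 (Cluster-wise de-centering).** For a class $k$ in the $\tau$-cluster $A$ of its task, set
$$\theta_k^{\rm fix}=\hat\theta_k-\frac1{|A|}\sum_{m\in A}\hat\theta_m+\frac{\bar\theta_A^\star}{\sigma^2}.$$

This stores $d+1$ numbers per cluster. For a task with one cluster it is the correction of Khademi Nori and Wang [2026a]. When all clusters are singletons it discards the trained head and returns linear discriminant analysis.

**Theorem 5.2 (Discriminators under the correction).** *Suppose each task satisfies the opening hypotheses of Theorem 3.5. Strict feasibility is not required. There is $c>0$ such that w.h.p. $\max_k\|\theta_k^{\rm fix}-\theta_k^\star/\sigma^2\|\le e^{-c/\sigma^2}$. For every pair $k\ne l$, within or across tasks, w.h.p.*
$$\Pr\big[\theta^{\rm fix}_{kl}(x)<0\mid y=k\big]=(1+o(1))\,\Phi\big(-\sqrt{D_{kl}}/(2\sigma)\big).$$

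*Proof.* The vector $\theta_k^{\rm fix}-\theta_k^\star/\sigma^2$ is the average of $\hat\theta_{km}-\theta^\star_{km}/\sigma^2$ over $m\in A$, so Theorem 3.5(a) gives the first claim. The pairwise error is $\Phi(-t)$ with $t=\theta^{\rm fix}_{kl}(\mu_k)/(\sigma\|\nabla\theta^{\rm fix}_{kl}\|_\Sigma)$. This $t$ is exponentially close to $\sqrt{D_{kl}}/(2\sigma)$, and $|\frac{d}{dt}\log\Phi(-t)|\le1+t$ for $t\ge0$. ∎

## Lay summary

A model that learns categories in separate batches compares categories from different batches unfairly. An earlier formula describes this distortion under ideal training. We determine how much data, and how little regularization, the formula needs. The requirement grows very quickly as categories become easier to tell apart. When it is not met, each batch breaks into groups of similar categories, and the groups can need different corrections.

## Discussion

The within-task loss has one exact gauge freedom, a common shift of the logits. On well-separated features it also has an approximate freedom for each cluster. The population limit sees only the exact one, whereas a finite penalty acts on all of them. This is why one offset per task gives way to one offset per cluster.

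## Limitations

**Scope.** The results concern exact minimizers and Gaussian classes. Only Theorem 3.1 is uniform in the dimension and the geometry, and we have not optimized its dependence on $C$. Definition 5.1 uses population statistics.

**Boundary.** Theorem 3.5 omits the finitely many levels $8\tau=D_{kl}$. It also does not determine the offsets when (4) fails to be strictly feasible. That can happen only if $\beta>\alpha$ and $D_{\min}<8\alpha<\Delta$. Theorems 3.4, 3.5(a) and 5.2 still apply in that region.

**Evidence.** We ran no experiments. Corollary 3.6 and Theorem 4.1 agree qualitatively with the small scales and over-correction reported by Khademi Nori and Wang [2026a]. We do not claim to account for their numbers.

## A Notation and standing conventions

Write $f_k$ for the density of class $k$ and $\eta_k=f_k/\sum_mf_m$ for the within-task posterior, which is the softmax of the closed form. Put $\eta_A=\sum_{k\in A}\eta_k$, and define $q_A^\theta$ likewise. Let $\psi(z)=\log(1+\exp z)$. Since $|\psi'''|\le\psi''$,
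$$\tfrac13\psi''(z)\min(t^2,1)\le\psi(z+t)-\psi(z)-t\psi'(z)\le\tfrac12\psi''(z)\,t^2\exp|t|. \tag{6}$$
The lower bound uses $\exp(-|t|)+|t|-1\ge\frac13\min(t^2,1)$.

**Standard tools.** Here $K_0$ is an absolute constant and $\varphi=\Phi'$.

- *Mills' ratio.* For $t\ge0$, $\varphi(t)\le(1+t)\Phi(-t)$. Also $\Phi(-t)\sim\varphi(t)/t$ as $t\to\infty$.
- *Moment comparison* [Borell, 1974]. Under a log-concave law, every affine $g$ satisfies $\|g\|_{L^j}\le K_0j\|g\|_{L^2}$ for $j\ge2$.
- *VC inequality* [Vershynin, 2018, Theorem 8.3.23, with bounded differences]. For $m$ i.i.d. points and a class of sets of VC dimension $v\ge1$, with probability $1-\delta$ all frequencies are within $K_0\sqrt{(v+\log(1/\delta))/m}$ of their probabilities.
- *Bernstein's inequality* [Boucheron et al., 2013, Theorem 2.10]. Suppose i.i.d. centered variables have $j$th absolute moments at most $\frac12j!\,vb^{j-2}$ for $j\ge2$. The average of $n$ of them exceeds $\sqrt{2vt/n}+bt/n$ with probability at most $\exp(-t)$.

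The next lemma makes the geometric view precise.

**Lemma A.1 (What the sample sees).** *In the strong-backbone limit let $\sigma^2\log n\to\alpha\in[0,\infty]$. Fix a class $k$ and $\epsilon>0$. Each statement below holds w.h.p., for fixed choices of the objects it names.*

*(S1) If $\alpha<\infty$, every example of class $k$ has $h_k(x)\le\alpha+\epsilon$.*

*(S2) For compact $U$, continuous $g$ and $a\ge0$,*
$$\hat{\mathbb E}\big[e^{-g(x)/\sigma^2};\,y=k,\ x\in U\big]\le e^{-(\min_U(h_k+g)-\epsilon)/\sigma^2},$$
$$\hat{\mathbb E}\big[1+\|x\|;\,y=k,\ h_k(x)>a\big]\le e^{-(a-\epsilon)/\sigma^2}.$$

*(S3) If $h_k(x_0)<\alpha$ or $x_0=\mu_k$, and $U$ is a ball centered at $x_0$, then*
$$\hat{\mathbb E}[1;\,y=k,\ x\in U]\ge e^{-(h_k(x_0)+\epsilon)/\sigma^2}.$$

*Proof.* The density $f_k$ is a constant times $\sigma^{-d}e^{-h_k/\sigma^2}$, and $2h_k(x)/\sigma^2$ has a $\chi^2_d$ law under it. A union bound gives (S1), and Markov's inequality gives (S2).

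For (S3), write $U=x_0+S$. Pairing opposite points of $S$ gives
$$\int_Uf_k\ge e^{-h_k(x_0)/\sigma^2}\int_{\mu_k+S}f_k,$$
and the last integral tends to $1$. The number of class-$k$ examples in $U$ is therefore binomial with diverging mean. It is w.h.p. at least half that mean. ∎

## B Proof of Theorem 3.1: the finite-sample bias

In this section $K$ denotes a quantity bounded by a fixed polynomial in $C$, which may change between lines.

### B.1 Overlap norms

For a pair $e=\{k,l\}$, with a fixed orientation, let $\bar\mu_e$ be its midpoint and put
$$p_e=\Phi(-\sqrt{D_e}/2),\qquad\omega_e=\min(\eta_k,\eta_l).$$
Let $\nu_e$ be the probability law with density $\min(f_k,f_l)/(2p_e)$, and let $\|\cdot\|_e$ be the norm of $L^2(\nu_e)$. For any $F\ge0$,
$$\mathbb E[\omega_e(x)F(x)]=\frac{2p_e}C\int F\,d\nu_e. \tag{7}$$

The law $\nu_e$ is log-concave. Moment comparison and the Paley–Zygmund inequality give an absolute $c_0>0$ such that every affine $g$ satisfies
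$$\nu_e\big(|g|\ge\tfrac12\|g\|_e\big)\ge c_0. \tag{8}$$

Whiten the features, center them at $\bar\mu_e$, and take the first axis along $\mu_k-\mu_l$. Under $\nu_e$ the coordinates are independent, and all but the first are standard normal. The first has density $\varphi(|z|+t)/(2\Phi(-t))$, where $t=\sqrt{D_e}/2$.

Its variance is at most $1$, because the ratio of this density to $\varphi$ decreases in $|z|$. A density bounded by $M$ has variance at least $1/(12M^2)$, and here $M\le(1+t)/2$. So the variance is at least $1/(4(1+D_e))$. For affine $g$ it follows that
$$g(\bar\mu_e)^2+\frac{\|\nabla g\|_\Sigma^2}{4(1+D_e)}\le\|g\|_e^2\le g(\bar\mu_e)^2+\|\nabla g\|_\Sigma^2. \tag{9}$$

Let $E=\{e:D_e\le\Delta\}$. This graph is connected, so
$$N(\xi)^2=\sum_{e\in E}\frac{p_e}{p_\star}\|\xi_e\|_e^2$$
defines a norm on $V$. For $e\in E$ we have $p_e\ge p_\star$, and hence $\|\xi_e\|_e\le N(\xi)$.

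**Lemma B.1 (Propagation along paths).** *We have $\|\theta^\dagger\|\le KR$. For $\xi\in V$, every class $k$ and every pair $e'$,*
$$\|\nabla\xi_k\|_\Sigma\le K\sqrt{1+\Delta}\,N(\xi),\qquad\|\xi\|\le KR\,N(\xi),\qquad\|\xi_{e'}\|_{e'}\le K(1+\Delta)N(\xi).$$

*Proof.* We have $\xi_k=C^{-1}\sum_l\xi_{kl}$, and each $\xi_{kl}$ is a signed sum of fewer than $C$ terms $\xi_e$ with $e\in E$. It therefore suffices to bound one such term $g=\xi_e$.

By (9), $|g(\bar\mu_e)|\le N(\xi)$ and $\|\nabla g\|_\Sigma\le2\sqrt{1+\Delta}\,N(\xi)$. This gives the first inequality. The second follows from
$$\|g\|\le|g(\bar\mu_e)|+(1+\|\bar\mu_e\|)\,\|\Sigma^{-1}\|_{\rm op}^{1/2}\|\nabla g\|_\Sigma.$$
The same estimate bounds $\theta^\dagger$, since $\theta_e^\dagger(\bar\mu_e)=0$ and $\|\nabla\theta_e^\dagger\|_\Sigma^2=D_e$.

Any two midpoints are within Mahalanobis distance $C\sqrt\Delta$. Thus (9) gives $\|g\|_{e'}\le|g(\bar\mu_e)|+(1+C\sqrt\Delta)\|\nabla g\|_\Sigma$, which proves the third inequality. ∎

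### B.2 Curvature

We use the exact decomposition
$$\hat L(\theta^\dagger+\xi)-\hat L(\theta^\dagger)=\langle\nabla\hat L(\theta^\dagger),\xi\rangle+\hat{\mathbb E}\,\mathrm{KL}\big(\eta(x)\,\|\,q^{\theta^\dagger+\xi}(x)\big). \tag{10}$$

**Lemma B.2 (Curvature).** *If $np_\star\ge Kd_\delta$, then with probability at least $1-\delta/2$ the last term of (10) is at least $p_\star N(\xi)^2/K$ for all $\xi\in V$ with $N(\xi)\le1$.*

*Proof.* Fix $x$ and a matching of the classes. By the chain rule, the divergence is at least the sum over matched pairs of $\eta_k+\eta_l$ times the divergence conditional on $\{k,l\}$. That conditional divergence is the middle expression of (6), with $z=\log(\eta_k/\eta_l)$ and $t=\xi_{kl}(x)$. Also
$$(\eta_k+\eta_l)\psi''(z)=\frac{\eta_k\eta_l}{\eta_k+\eta_l}\ge\frac{\omega_{kl}}2.$$
Sorting the pairs by $k+l \bmod C$ splits them into at most $C$ matchings. Hence
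$$\mathrm{KL}\big(\eta(x)\,\|\,q^{\theta^\dagger+\xi}(x)\big)\ge\frac1{6C}\sum_e\omega_e(x)\min\{\xi_e(x)^2,1\}. \tag{11}$$

Fix $e\in E$. Mark each example independently with probability $\omega_e(x)$. By (7), the number of marks is binomial with mean $2np_e/C$. Given which examples are marked, their features are i.i.d. with law $\nu_e$.

The sets $\{|g|\ge a\}$ are unions of two half-spaces and have VC dimension $O(d)$. Combine the Chernoff bound, the VC inequality and (8). With probability at least $1-\delta/(2C^2)$, for every affine $g$, at least $c_0np_e/(2C)$ marked points satisfy $|g|\ge\frac12\|g\|_e$.

By Markov's inequality, outside a set of samples of probability $\delta/C^2$, this event has conditional probability at least $\frac12$ given the sample. Averaging over the marks then gives
$$\hat{\mathbb E}\big[\omega_e;\ |g|\ge\tfrac12\|g\|_e\big]\ge\frac{c_0p_e}{4C}\qquad\text{for every affine }g.$$
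For $n=\infty$ this follows directly from (7) and (8).

Take a union bound over $E$ and put $g=\xi_e$. Since $\|\xi_e\|_e\le1$, the minimum in (11) is at least $\frac14\|\xi_e\|_e^2$ on the indicated set. Summing over $e\in E$ proves the lemma. ∎

### B.3 The score

**Lemma B.3 (Score).** *If $np_\star\ge Kd_\delta$, then with probability at least $1-\delta/2$,*
$$|\langle\nabla\hat L(\theta^\dagger),\xi\rangle|\le K\sqrt{\Gamma p_\star d_\delta/n}\;N(\xi)\qquad\text{for all }\xi\in V.$$

*Proof.* The inner product equals $\sum_eS_e(\xi_e)$, where
$$S_{kl}(g)=\hat{\mathbb E}\big[\big(\eta_k(x)\mathbf 1\{y=l\}-\eta_l(x)\mathbf 1\{y=k\}\big)g(x)\big].$$
Each summand is centered given $x$. For $j\ge2$ we have $\eta_k^j\eta_l+\eta_l^j\eta_k\le\omega_{kl}$. If $\|g\|_e=1$, then (7) and moment comparison bound the $j$th absolute moment of a summand by $p_e(K_0j)^j$.

Let $\|S_e\|$ be the norm dual to $\|\cdot\|_e$. Apply Bernstein's inequality on a $\frac12$-net of the unit sphere, of size at most $5^{d+1}$. With probability $1-\delta/(2C^2)$,
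$$\|S_e\|\le K\big(\sqrt{p_ed_\delta/n}+d_\delta/n\big).$$
Summing variances over an orthonormal basis gives $\mathbb E\|S_e\|^2\le(d+1)p_e/n$. So, with the same probability, $\|S_e\|\le K\sqrt{p_ed_\delta/(n\delta)}$. Take a union bound over both events and all pairs.

For $e\in E$, use $\|S_e\|\le K\sqrt{p_ed_\delta/n}$ and $\|\xi_e\|_e\le\sqrt{p_\star/p_e}\,N(\xi)$. For $e\notin E$ we have $p_e\le p'\le p_\star$, so
$$\|S_e\|\le K\sqrt{\min(p_\star,p'/\delta)\,d_\delta/n},$$
and Lemma B.1 bounds $\|\xi_e\|_e$. Summing over pairs gives the claim. ∎

### B.4 Combining

Suppose $np_\star\ge Kd_\delta$. With probability at least $1-\delta$, every $\xi\in V$ satisfies
$$\hat L(\theta^\dagger+\xi)-\hat L(\theta^\dagger)\ge p_\star N(\xi)\left(\frac{\min\{N(\xi),1\}}K-K\sqrt{\frac{\Gamma d_\delta}{np_\star}}\right). \tag{12}$$
For $N(\xi)\le1$ this is (10) with Lemmas B.2 and B.3. For larger $N(\xi)$ it follows by convexity along the ray through $\xi$. The event does not depend on $\lambda$.

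Take $\xi=\hat\theta-\theta^\dagger$. By optimality and Lemma B.1, the left side of (12) is at most $-\lambda\langle\theta^\dagger,\xi\rangle\le K\lambda R^2N(\xi)$. Therefore
$$\min\{N(\xi),1\}\le K\left(\sqrt{\frac{\Gamma d_\delta}{np_\star}}+\frac{\lambda R^2}{p_\star}\right).$$
Choose the constant in $\mathcal E$ large enough. Then $\mathcal E\le1$ implies both the sample-size condition and that this right side is less than $1$. Lemma B.1 gives the two bounds for one task. The cross-task bound follows from (1) and the triangle inequality. ∎

## C Proof of Theorem 3.4: the threshold

From here on, positive constants may depend on the fixed geometry and exponents, but not on $\sigma$.

### C.1 Sufficiency and genericity

Part (a) is Theorem 3.1 at covariance $\sigma^2\Sigma$. Indeed $R\asymp\sigma^{-2}$, and $\Gamma\to1$ for each fixed $\delta$.

Ties among distances form a null set, which gives (G1). For each fixed triple $(A,k,l)$, failure of (G2) or (G3) is a polynomial condition on the means. It suffices to find one point where neither fails.

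Put all means of $A$ at $\bar\mu+v$ and the others at $\bar\mu-v$, with $v\ne0$. Then $G$ is a positive multiple of $\theta^\dagger_{kl}$, so (G2) holds. If $d\ge2$, take $v$ to be an eigenvector of $\Sigma$, and take $\bar\mu$ neither parallel nor orthogonal to $v$. Then $G$ is proportional to $(v,-\bar\mu^\top v)$. This lies outside $\operatorname{span}\{(v,0),(\bar\mu,1)\}$, so (G3) holds.

### C.2 Necessity of the condition on the weight decay

Assume $np_\sigma\to\infty$, and suppose $\lambda\ge\kappa\sigma^4p_\sigma$ along a subsequence, for some $\kappa>0$. Put
$$z=\theta^\dagger_{kl}/\sigma^2=\log(f_k/f_l),\qquad\xi_m=\theta^\dagger_{kl}\mathbf 1\{m\in A\},\qquad\theta^t=(\theta^\dagger+t\xi)/\sigma^2.$$
We claim that, for a small fixed $t_0\in(0,\frac14]$,
$$\mathbb E\big[\eta_A\eta_{A^c}\,z^2e^{t_0|z|}\big]\le Kp_\sigma. \tag{13}$$

Bound $\eta_A\eta_{A^c}$ by the sum of $\omega_{mm'}$ over pairs crossing the cut. Under $\nu_{kl}$, the density of $z$ is proportional to $\exp(-|z|/2-\sigma^2z^2/(2\Delta))$. So $|z|$ is stochastically smaller than an exponential variable of rate $\frac12$. By (7), this pair contributes $O(p_\sigma)$.

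Every other crossing pair has $D_{mm'}>\Delta$. Use $\min(f_m,f_{m'})\le\sqrt{f_mf_{m'}}$. The right side is $e^{-D_{mm'}/(8\sigma^2)}$ times a Gaussian density under which $z$ has mean and variance $O(\sigma^{-2})$. The contribution is thus $O(e^{-(D_{mm'}/8-K't_0)/\sigma^2})$, with $K'$ independent of $t_0$. For small $t_0$ this is $o(p_\sigma)$, which proves (13).

For fixed $|t|\le t_0$, (6) gives
$$\hat L(\theta^t)-\hat L(\theta^0)\le t\,\hat{\mathbb E}\big[(\eta_A-\mathbf 1\{y\in A\})z\big]+\tfrac12t^2\,\hat{\mathbb E}\big[\eta_A\eta_{A^c}z^2e^{t_0|z|}\big].$$
The first average is centered with variance at most $Kp_\sigma/n$, so it is $o_P(p_\sigma)$. The second is at most $2Kp_\sigma$ with probability at least $\frac12$. Also, (12) and $np_\sigma\to\infty$ give $\inf\hat L\ge\hat L(\theta^0)-o_P(p_\sigma)$.

Compare the penalized objective at $\hat\theta$ and $\theta^t$. With probability at least $\frac12-o(1)$,
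$$\|\hat u\|^2\le\|\theta^\dagger\|^2+2t\langle G,\theta^\dagger_{kl}\rangle+t^2\big(\|\xi\|^2+2K/\kappa\big)+o(1).$$
By (G2), a small $t$ of the appropriate sign makes the right side smaller than $\|\theta^\dagger\|^2$ by a fixed amount. Hence $\hat u$ does not converge to $\theta^\dagger$ in probability.

### C.3 Where the residuals lie

Let $s(y)=1$ for $y\in A$ and $s(y)=-1$ otherwise. Let $r_u(x,y)$ be the probability that the head $u/\sigma^2$ assigns to the side of the cut not containing $y$. Summing the first-order conditions over $A$ gives, for every affine $g$,
$$\hat{\mathbb E}\big[s(y)\,r_{\hat u}(x,y)\,g(x)\big]=\frac\lambda{\sigma^2}\Big\langle\sum_{m\in A}\hat u_m,\ g\Big\rangle. \tag{14}$$

Suppose $\sigma^2\log n\to\alpha\le\Delta/8$. Let $x_k^\circ$ and $x_l^\circ$ be the points of the segment $[\mu_k,\mu_l]$ at Mahalanobis distance $\sqrt{2\alpha}$ from $\mu_k$ and $\mu_l$, respectively.

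**Lemma C.1 (Concentration at the bottleneck).** *Assume (G1). Let $U_k\ni x_k^\circ$ and $U_l\ni x_l^\circ$ be open, and put $I=\{(x,y):y\in\{k,l\},\ x\in U_y\}$. There are $c,\epsilon_0>0$ such that w.h.p., for all $u$ with $\|u-\theta^\dagger\|\le\epsilon_0$,*
$$\hat{\mathbb E}[r_u;I^c]<e^{-c/\sigma^2}\,\hat{\mathbb E}[r_u;I].$$

*Proof.* First take $u=\theta^\dagger$, and put $J_0=\frac12(\sqrt\Delta-\sqrt{2\alpha})^2$. For $m,m'$ on opposite sides of the cut,
$$\eta_{m'}\le e^{-(h_{m'}-h_m)/\sigma^2},\qquad\min_{\{h_m\le\alpha\}}h_{m'}=\tfrac12\big(\sqrt{D_{mm'}}-\sqrt{2\alpha}\big)^2.$$
The minimum exceeds $J_0$ unless $\{m,m'\}=\{k,l\}$. In that case it equals $J_0$ and is attained only at $x_m^\circ$.

By compactness there are $c,\epsilon>0$ such that $h_{m'}\ge J_0+4c$ on $\{h_m\le\alpha+\epsilon\}$, after removing $U_m$ when $m\in\{k,l\}$. Then (S1) and (S2) give $\hat{\mathbb E}[r_u;I^c]\le e^{-(J_0+3c)/\sigma^2}$.

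For the lower bound, no third mean lies in the closed Mahalanobis ball with diameter $[\mu_k,\mu_l]$. Such a mean would join $k$ to $l$ by two edges with $D<\Delta$. Hence $\mu_k$ is a nearest mean to every $x_0\in[\mu_k,x_k^\circ]$, and
$$\eta_l(x_0)\ge C^{-1}e^{-(h_l(x_0)-h_k(x_0))/\sigma^2}.$$
Choose such an $x_0$ in $U_k$, admissible for (S3), with $h_l(x_0)<J_0+c/2$. The function $\sigma^2\log\eta_l$ is Lipschitz uniformly in $\sigma$. Applying (S3) to a small ball about $x_0$ gives $\hat{\mathbb E}[r_u;I]\ge e^{-(J_0+c)/\sigma^2}$.

Finally, by (S1) the sample lies in a fixed bounded set. Replacing $\theta^\dagger$ by $u$ thus changes each residual by a factor at most $e^{K\epsilon_0/\sigma^2}$. Take $2K\epsilon_0<c$. ∎

### C.4 Necessity of the condition on the sample size

Suppose $np_\sigma$ is bounded along a subsequence. Pass to a further subsequence on which $\sigma^2\log n\to\alpha\le\Delta/8$. With $z=\log(f_k/f_l)$,
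$$\int_{z<1}f_k=p_\sigma+\int_{0\le z<1}e^zf_l\le4p_\sigma,$$
and symmetrically for class $l$. So with probability at least $(1-4p_\sigma)^n$, which is bounded away from zero, all examples of classes $k$ and $l$ have $s(y)z(x)\ge1$.

Intersect this event with (S1) and with the event of Lemma C.1 for $U_k=U_l=\mathbb R^d$. There, for $\|u-\theta^\dagger\|\le\epsilon_0$,
$$\hat{\mathbb E}[s\,r_u\,z]\ge\big(1-K\sigma^{-2}e^{-c/\sigma^2}\big)\hat{\mathbb E}[r_u;I]>0.$$
For the given sample, the left side has a positive minimum over this closed ball. If $\hat u_{\lambda'}$ stayed in the ball for all $\lambda'\le\lambda$, then (14) with $g=z$ would fail as $\lambda'\to0$.

Thus the supremum in (a) exceeds $\epsilon_0$ with probability bounded away from zero. Together with Section C.2, this proves (b).

### C.5 No tuning of the weight decay

Let $\alpha<\Delta/8$. By (G3), some affine $g_0$ vanishes at $\mu_k$ and $\mu_l$ and has $\langle G,g_0\rangle>0$. Put $g=\theta^\dagger_{kl}-tg_0$, with $t$ so large that $\langle G,g\rangle<0$.

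On the segment $[\mu_k,\mu_l]$ we have $g=\theta^\dagger_{kl}$. Since $\sqrt{2\alpha}<\sqrt\Delta/2$, it follows that $g(x_k^\circ)>0>g(x_l^\circ)$. Choose $U_k$ and $U_l$ so that $s(y)g(x)$ is at least a positive constant on $I$.

By Lemma C.1 and (S1), w.h.p. the left side of (14) is positive whenever $\|\hat u-\theta^\dagger\|\le\epsilon_0$. After decreasing $\epsilon_0$, the right side is negative for every such $\hat u$ and every $\lambda>0$. No trained head therefore lies in this ball, which proves (c). ∎

## D Proof of Theorem 3.5: the limiting program

If $8\tau>\Delta$, the only feasible point is $\theta^\dagger$, and all claims follow from Theorem 3.1 with $\delta=\sigma$. Assume from now on that there are at least two clusters.

### D.1 Feasibility

Let $\mathcal A\subset V$ be the affine space defined by the equalities in (4). Put $B_k=\{h_k\le\tau\}$ and
$$J(u)=\min_{k\not\sim l}\ \min_{x\in B_k}\big(h_k(x)+u_{kl}(x)\big).$$
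Minimizing first over the direction of $x-\mu_k$ and then over its length shows that the inner minimum is $u_{kl}(\mu_k)-H_\rho(\|\nabla u_{kl}\|_\Sigma)$. So the feasible set is $\{u\in\mathcal A:J(u)\ge\beta\}$. The function $J$ is concave and continuous, so a nonempty feasible set has a unique point of minimum norm.

For $k\not\sim l$ we have $\sqrt{D_{kl}}>2\rho$. Hence on $B_k$,
$$h_k+\theta^\dagger_{kl}=h_l\ge\tfrac12\big(\sqrt{D_{kl}}-\rho\big)^2>\tau. \tag{15}$$
Thus $J(\theta^\dagger)>\tau$, which is strict feasibility when $\beta\le\alpha$. Inequality (15) also gives $\theta^\dagger_{kl}>0$ on $B_k$. If all clusters are singletons, a large multiple of $\theta^\dagger$ is therefore strictly feasible for any $\beta$. This proves (c).

### D.2 The loss within clusters

Split $\hat L=\hat L^{\rm in}+\hat L^{\rm out}$, where
$$\hat L^{\rm in}(\theta)=-\hat{\mathbb E}\log\frac{q_y^\theta(x)}{q^\theta_{A(y)}(x)},\qquad\hat L^{\rm out}(\theta)=-\hat{\mathbb E}\log q^\theta_{A(y)}(x)\ge0.$$
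The first part is a weighted sum of separate cross-entropies, one for each cluster. It is unchanged by shifting any one cluster.

If all clusters are singletons, then $\hat L^{\rm in}=0$ and (a) is trivial. In that case put $\zeta=0$.

Otherwise fix $\tau_1<\tau$ such that $8\tau_1$ exceeds the bottleneck of every non-singleton cluster. W.h.p. each such cluster has at least $n/C$ examples. Given their number, they form an i.i.d. sample from that cluster, viewed as a task. Apply (12) to it with $\delta=\sigma$, and let $p_A$ be its bottleneck Bayes error.

Both $1/(np_A)$ and $e^{-\tau_1/\sigma^2}/p_A$ are exponentially small, while $\Gamma$, $d_\delta$ and $R$ are at most polynomial in $1/\sigma$. So (12) and Lemma B.1 show that w.h.p. $\hat L^{\rm in}$ attains its minimum, and that every $\theta$ satisfies
$$\hat L^{\rm in}(\theta)\le\min\hat L^{\rm in}+e^{-\tau_1/\sigma^2}\quad\Longrightarrow\quad\max_{k\sim l}\|\theta_{kl}-\theta^\star_{kl}/\sigma^2\|\le e^{-c/\sigma^2}. \tag{16}$$

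Let $\zeta$ be the difference between a minimizer and $\theta^\star/\sigma^2$, centered within each cluster. It is exponentially small. In both cases, $v/\sigma^2+\zeta$ minimizes $\hat L^{\rm in}$ for every $v\in\mathcal A$.

### D.3 The loss between clusters: upper bound

Let $\beta'\in\{\tau,\beta\}$, and fix $v\in\mathcal A$ with $J(v)>\beta'$. We claim that, for some $c>0$, w.h.p.
$$\hat L^{\rm out}(v/\sigma^2+\zeta)\le e^{-(\beta'+c)/\sigma^2}. \tag{17}$$
For a head $\theta$, an example of class $k$ contributes at most $\log\big(1+\sum_{l\not\sim k}e^{-\theta_{kl}(x)}\big)$.

Choose $\epsilon>0$ such that $h_k+v_{kl}\ge\beta'+\epsilon$ on $\{h_k\le\tau+\epsilon\}$ for all $k\not\sim l$. On this set the contribution is at most $2\sum_{l\not\sim k}e^{-v_{kl}(x)/\sigma^2}$, and (S2) gives the required bound.

If $\alpha\le\beta$, then by (S1) there are no other examples. If $\alpha>\beta$, then $\beta'=\tau$. Each remaining example contributes at most $K\sigma^{-2}(1+\|x\|)$, and the tail estimate in (S2) applies. This proves (17).

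Comparing the penalized objective at $\hat\theta$ and at $v/\sigma^2+\zeta$ gives
$$\big[\hat L^{\rm in}(\hat\theta)-\min\hat L^{\rm in}\big]+\hat L^{\rm out}(\hat\theta)+\frac{\lambda}{2\sigma^4}\|\hat u\|^2\le e^{-(\beta'+c)/\sigma^2}+\frac{\lambda}{2\sigma^4}\big(\|v\|^2+o(1)\big). \tag{18}$$
All three terms on the left are nonnegative.

First take $v=\theta^\dagger$ and $\beta'=\tau$, as (15) permits. The right side of (18) is at most $e^{-(\tau-o(1))/\sigma^2}$, so (16) proves (a).

Next assume strict feasibility and take $\beta'=\beta$. By concavity, there are strictly feasible $v$ arbitrarily close to $u^\circ$. For every fixed $\epsilon>0$, (18) therefore gives w.h.p.
$$\|\hat u\|\le\|u^\circ\|+\epsilon,\qquad\hat L^{\rm out}(\hat\theta)\le e^{-(\beta-\epsilon)/\sigma^2}. \tag{19}$$
If $\beta=0$, then $u^\circ=0$ and (b) follows. Assume $\beta>0$.

### D.4 The loss between clusters: lower bound

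Fix $k\not\sim l$ and a point $x_0$ with $h_k(x_0)<\tau$ or $x_0=\mu_k$. Let $m\sim k$ minimize $h_m(x_0)$ over the cluster. Then $h_m(x_0)<\beta$, and (S3) applies to class $m$ at $x_0$.

By (a), for every $m'\sim m$,
$$h_{m'}(x_0)+\hat u_{m'}(x_0)=h_m(x_0)+\hat u_m(x_0)+o(1). \tag{20}$$
So $\hat u_m(x_0)$ is the largest logit of the cluster, up to $o(1)$. By (19), $\hat u$ is bounded. On a sufficiently small fixed ball about $x_0$ we thus have
$$\max_{m'\sim m}\hat u_{m'}(x)-\hat u_l(x)\le\hat u_{ml}(x_0)+\epsilon.$$

Each example of class $m$ in that ball has between-cluster loss at least
$$\frac1{2C}\exp\Big(-\frac{\max\{\hat u_{ml}(x_0),0\}+\epsilon}{\sigma^2}\Big).$$
Combining this with (S3) and (19) gives, w.h.p.,
$$h_m(x_0)+\max\{\hat u_{ml}(x_0),0\}\ge\beta-4\epsilon.$$
When $4\epsilon<\beta-h_m(x_0)$, the maximum must equal $\hat u_{ml}(x_0)$. By (20), $h_k(x_0)+\hat u_{kl}(x_0)\ge\beta-5\epsilon$.

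The admissible points $x_0$ are dense in $B_k$, and the functions $h_k+\hat u_{kl}$ are uniformly Lipschitz there. A finite net therefore gives $J(\hat u)\ge\beta-\epsilon$ w.h.p., for every fixed $\epsilon>0$.

We have shown that, for each $\epsilon>0$, $\hat u$ lies w.h.p. in
$$\{u\in V:\ \operatorname{dist}(u,\mathcal A)\le\epsilon,\ \ J(u)\ge\beta-\epsilon,\ \ \|u\|\le\|u^\circ\|+\epsilon\}.$$
These compact sets decrease to $\{u^\circ\}$ as $\epsilon\to0$. This proves (b). ∎

### D.5 Proof of Corollary 3.6

(i) By (15), the inequalities of (4) are slack at $\theta^\dagger$. So $\theta^\dagger$ is optimal exactly when it is orthogonal to every head in $V$ that is constant on clusters. Since $\theta^\dagger\in V$, this means $\sum_{k\in A}\theta_k^\dagger=0$ for every cluster $A$, which is the stated condition.

(ii) The number $c=c_\beta(D_{\min})$ solves $(c-c^2)D_{\min}/2=\beta$. Since $H_\rho(v)\le v^2/2$, the head $c\theta^\dagger$ is feasible.

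(iii) We use the reflection argument of Khademi Nori and Wang [2026a, Lemma B.3]. The reflection along $\mu_k-\mu_l$ swaps these two means and fixes the others. The unique solution of (4) respects all such symmetries. Hence every $u^\circ_{kl}$ is the same multiple of $\theta^\star_{kl}$, and $u^\circ=c\theta^\dagger$.

For $8\beta<D$, negative $c$ is infeasible. For $0\le c\le c_\beta(D)$ we have $c^2D\le(c-c^2)D\le2\beta=\rho^2$. The constraint therefore reads $(c-c^2)D/2\ge\beta$, and it first holds at $c=c_\beta(D)$. For $8\beta>D$ there is one cluster. ∎

### D.6 Proof of Proposition 3.7

Treat every class as its own cluster, so that $\mathcal A=V$, $\hat L^{\rm in}=0$ and $\zeta=0$. A large multiple of $v$, centered to lie in $V$, is strictly feasible.

Lemma A.1 concerns one class at a time, so it holds with unequal covariances. The proof of (17)–(19) with $\beta'=\beta$ uses nothing else about the class laws. Neither does Section D.4, where now $m=k$ and (20) is trivial. The conclusion follows as before.

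For small $\tau$, the Euclidean nearest-mean head is a valid choice of $v$. ∎

## E Proofs of the negative results

### E.1 Proof of Theorem 4.1

By Corollary 3.6(iii), the rescaled logits converge to $\pm c_1x_1$ for task 1 and $\pm c_2ax_2$ for task 2. Here $c_1>0$ and $c_2=c_\beta(4a^2)>0$. At each class mean, the correct limiting logit is positive and all others are nonpositive. Test points concentrate at the means, so the error tends to $0$.

De-centering adds $-\frac12$ to the rescaled logits of task 1 and $-\frac12a^2$ to those of task 2. The means of task 1 are still classified correctly, with a strict margin. At $\pm ae_2$, both logits of task 1 equal $-\frac12$, while the correct logit is
$$c_2a^2-\frac{a^2}2=-\frac{a^2}2\sqrt{1-\frac{2\beta}{a^2}}<-\frac12 .$$
The last inequality is equivalent to $\beta<(1-a^{-4})a^2/2$. Both classes of task 2 thus have error tending to $1$, and the total error tends to $\frac12$. ∎

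### E.2 Proof of Theorem 4.2

**The limiting head.** The squared distances in task 1 are $4$, $26$ and $100$, and $8\tau=8$. The clusters are $\{\pm e_1\}$, $\{5e_2\}$ and $\{-5e_2\}$. By reflection symmetry in both axes and the equality constraint, the solution of (4) has the form
$$u_{\pm e_1}=\pm x_1+b,\qquad u_{\pm5e_2}=\pm wx_2-b.$$
It minimizes $w^2+2b^2$ subject to
$$1+2b\ge1+H_\rho\big(\sqrt{1+w^2}\big),\qquad5w-2b\ge1+H_\rho\big(\sqrt{1+w^2}\big),\qquad10w\ge1+H_\rho(2|w|).$$
Since $H_\rho(v)\le v^2/2$, the point $(w,b)=(\frac12,\frac38)$ is feasible. Its objective value is below $1$, so the solution has $|w|<1$. The first constraint gives $b>0$.

The largest limiting logit of task 1 is therefore $5w-b<5$ at its own means $\pm5e_2$. At the means $\pm5e_1$ of task 2, it is at least $5+b>5$. The same holds for task 2 with the axes exchanged.

**An obstruction to every correction.** Put $F_t=\max_{k\in\mathcal Y^{(t)}}\hat u_k$, and define
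$$\Lambda_zF=F(5e_2+z)+F(-5e_2+z)-F(5e_1+z)-F(-5e_1+z).$$
This functional vanishes on affine functions. By Theorem 3.5 there is a fixed $r>0$ such that w.h.p. $\Lambda_zF_1<0<\Lambda_zF_2$ for all $\|z\|\le r$.

For any correction, put $\Psi=s_1F_1-s_2F_2+\sigma^2(g_1-g_2)$. Then $\Lambda_z\Psi<0$ for all $\|z\|\le r$. Predicting a class of task 1 requires $\Psi\ge0$, and predicting a class of task 2 requires $\Psi\le0$. So for every such $z$, at least one of the four points in $\Lambda_z$ is assigned to the wrong task.

Now integrate over $z\sim\mathcal N(0,\sigma^2I)$. The errors of these four classes sum to at least $\Pr(\|z\|\le r)=1-o(1)$. There are eight classes, so the error is at least $\frac18-o(1)$. The eight means are distinct, so the Bayes error tends to $0$. ∎
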